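# Ridge Spectral Resparsification through a Single Independent Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated sparsification can compress a graph that is too large for one machine, but it makes every sampling decision depend on earlier ones. Calandriello, Koutis, Lazaric, and Valko proved that their distributed algorithm DiSRe nonetheless returns an $(\varepsilon,\gamma)$-spectral sparsifier with $O(d_{\rm eff}(\gamma)\log n)$ edges. Their proof, like the other tight analyses of resparsification that we know, applies the matrix Freedman inequality and needs a separate bound on a random variance. We give a proof that needs neither. Up to and including the first failure, each sparsifier is the *conditional expectation of one independent sample* of the edges, so Jensen's inequality transfers the ordinary matrix Chernoff bound to it. We keep the original constants, allow factor-two errors in the resistances, and derive the stated time, work, and communication bounds. We also correct the size bound in a degenerate range where it is false as stated.

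## 1 Introduction

Many learning methods access a graph only through its Laplacian, and their cost grows with the number of edges. Sampling edges independently according to their effective resistances removes most of them while nearly preserving the Laplacian (Spielman & Srivastava, 2011). When the graph does not fit on one machine, the resistances have to be estimated from earlier samples, which are then merged and sampled again. The resulting dependence is the main obstacle in the analysis. Three ways of handling it are relevant here.

*Separate rounds.* One can condition on the past and analyze each round as a new independent sampling. This is simple, but the error bounds add up over the rounds.

*Martingales.* One can view the whole run as a matrix martingale. The errors then do not accumulate (Kyng et al., 2017; Calandriello et al., 2017; 2018). However, the variance of this martingale is random, and most of the proof goes into controlling it.

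*Comparison with independent sampling.* One can try to argue that the output behaves like a sample drawn in one pass, as Kelner & Levin (2013) did. The difficulty is that the surviving edges are not independent.

**Contribution.** We show that the third approach works once the comparison is made through a conditional expectation, and we use it to prove the main theorem of Calandriello et al. (2018, Thm. 1). Give each copy of an edge a uniform label, and keep the copy while its label is below the current sampling probability of the edge. As long as the earlier sparsifiers are accurate, this probability stays above a *deterministic* level $\pi_e$. The copies with labels below $\pi_e$ form an independent sample. Averaging that sample over what the algorithm has not yet learned about the labels gives exactly the current sparsifier. Since the matrix Chernoff bound is proved through a convex function, it survives the averaging.

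## 2 Background

For symmetric matrices, $\mathbf A\preceq\mathbf B$ means that $\mathbf B-\mathbf A$ is positive semi-definite, and $\|\mathbf A\|$ is the spectral norm. Negative powers of a singular matrix are powers of its pseudoinverse. We repeatedly use
$$
\mathbf 0\preceq \mathbf A\preceq \mathbf B,\quad \mathbf b\in\operatorname{range}(\mathbf A)\quad\Longrightarrow\quad \mathbf b^{\mathsf T}\mathbf B^{-1}\mathbf b\le \mathbf b^{\mathsf T}\mathbf A^{-1}\mathbf b, \tag{1}
$$
which follows from $\mathbf b^{\mathsf T}\mathbf A^{-1}\mathbf b=\max_{\mathbf x}(2\mathbf b^{\mathsf T}\mathbf x-\mathbf x^{\mathsf T}\mathbf A\mathbf x)$.

### 2.1 Graphs and Laplacians

Let $\mathcal G$ be an undirected graph with $n$ vertices, $m\le n^2/2$ edges, and weights $a_e>0$. For $e=\{i,j\}$, let $\mathbf b_e\triangleq\sqrt{a_e}(\chi_i-\chi_j)$, where $\chi_i$ is the $i$-th standard basis vector. The Laplacian is $\mathbf L_{\mathcal G}\triangleq\sum_e\mathbf b_e\mathbf b_e^{\mathsf T}$. We do not assume that $\mathcal G$ or its sub-graphs are connected.

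### 2.2 Sums of independent matrices

The accuracy and size bounds use one external result, the usual starting point of the matrix Chernoff bound.

**Proposition 1** (Tropp, 2012, Lem. 3.4). *If $\mathbf X_1,\dots,\mathbf X_t$ are independent, bounded, random symmetric matrices, then*
$$
\mathbb E\operatorname{Tr}\exp\Big(\sum_i\mathbf X_i\Big)\le\operatorname{Tr}\exp\Big(\sum_i\log\mathbb E\exp(\mathbf X_i)\Big).
$$

We also use that $\operatorname{Tr}\exp(\mathbf X)$ is convex in the symmetric matrix $\mathbf X$. Indeed, it is the maximum of $\sum_i\exp(\mathbf u_i^{\mathsf T}\mathbf X\mathbf u_i)$ over orthonormal bases $(\mathbf u_i)$.

## 3 Distributed Resparsification

This section recalls the definitions and the algorithm of Calandriello et al. (2018), states the theorem, and compares our proof with earlier ones.

### 3.1 Ridge sparsifiers and resistances

Fix $0<\varepsilon<1$ and $\gamma\ge0$.

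**Definition 1.** A reweighted sub-graph $\mathcal H$ of $\mathcal G$ is an *$(\varepsilon,\gamma)$-sparsifier* of $\mathcal G$ if
$$
-\varepsilon(\mathbf L_{\mathcal G}+\gamma\mathbf I)\preceq\mathbf L_{\mathcal H}-\mathbf L_{\mathcal G}\preceq\varepsilon(\mathbf L_{\mathcal G}+\gamma\mathbf I).
$$

**Definition 2.** The *$\gamma$-effective resistance* of an edge $e$ of $\mathcal G$ is $\mathbf b_e^{\mathsf T}(\mathbf L_{\mathcal G}+\gamma\mathbf I)^{-1}\mathbf b_e$. The *effective dimension* $d_{\rm eff}(\gamma)$ is the sum of these resistances over all edges.

Each resistance lies in $(0,1]$, by (1) with $\mathbf A=\mathbf b_e\mathbf b_e^{\mathsf T}$. Taking a trace shows that $d_{\rm eff}(\gamma)=\sum_\lambda\lambda/(\lambda+\gamma)$, where $\lambda$ runs over the nonzero eigenvalues of $\mathbf L_{\mathcal G}$. In particular, deleting edges cannot increase the effective dimension.

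### 3.2 The algorithm

**The merge tree.** The edges are partitioned into $k$ nonempty parts, placed at the leaves of a full binary tree that is fixed in advance. For a node $v$, let $\mathcal G_v$ be the graph formed by the edges below $v$, and set
$$
\mathbf L_v\triangleq\mathbf L_{\mathcal G_v},\qquad \mathbf M_v\triangleq\mathbf L_v+\gamma\mathbf I,\qquad r_{v,e}\triangleq\mathbf b_e^{\mathsf T}\mathbf M_v^{-1}\mathbf b_e\quad(e\in\mathcal G_v).
$$
DiSRe builds a graph $\mathcal H_v$ at each node. It stores a number of copies $q_e$ and a probability $p_e$ for each edge, and
$$
\mathbf L_{\mathcal H_v}=\sum_{e\in\mathcal H_v}\frac{q_e}{\overline q\,p_e}\,\mathbf b_e\mathbf b_e^{\mathsf T},
$$
where $\overline q$ is an integer parameter. At a leaf, $q_e=\overline q$ and $p_e=1$, so $\mathcal H_v=\mathcal G_v$.

**The merge.** At an internal node $v$, let $\overline{\mathcal H}_v$ be the sum of the graphs built at its two children. For $e\in\overline{\mathcal H}_v$, define
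$$
\widetilde r_{v,e}\triangleq(1-\varepsilon)\,\mathbf b_e^{\mathsf T}\big(\mathbf L_{\overline{\mathcal H}_v}+(1+\varepsilon)\gamma\mathbf I\big)^{-1}\mathbf b_e.
$$
The merge has three steps.

1. From $\overline{\mathcal H}_v$, and possibly fresh randomness, compute numbers $\widehat r_{v,e}\in[\widetilde r_{v,e}/2,\ \widetilde r_{v,e}]$.
2. Set $p_e'=\min\{p_e,\widehat r_{v,e}\}$ and draw $q_e'\sim\operatorname{Binomial}(q_e,\,p_e'/p_e)$, independently over the edges.
3. Let $\mathcal H_v$ consist of the edges with $q_e'>0$, with the new values $(q_e',p_e')$.

The original algorithm is the case $\widehat r_{v,e}=\widetilde r_{v,e}$. We allow a factor of two because fast methods only approximate resistances.

**Performance.** Let $\rho\triangleq(1+3\varepsilon)/(1-\varepsilon)$ and
$$
d_v\triangleq\max\Big\{\sum_{e\in\mathcal G_v}r_{v,e},\ \frac{\varepsilon^2}{13\rho}\Big\},\qquad d\triangleq\max\Big\{d_{\rm eff}(\gamma),\ \frac{\varepsilon^2}{13\rho}\Big\},
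$$
so that $d_v\le d$. In the complexity bounds, $\varepsilon$ is constant and $\delta\ge n^{-O(1)}$. Following Calandriello et al. (2018), we charge $O(s\log n)$ time for a Laplacian solve on $s$ edges. This convention is not needed if the weights, and $\gamma$ when it is nonzero, lie in $[n^{-O(1)},n^{O(1)}]$ (Appendix A.4).

**Theorem 1.** *Let $0<\delta\le1$ and $\overline q\triangleq\lceil26\rho\log(3n/\delta)/\varepsilon^2\rceil$. Run DiSRe on any graph with any merge tree.*

*(a) With probability at least $1-\delta/2$, every $\mathcal H_v$ is an $(\varepsilon,\gamma)$-sparsifier of $\mathcal G_v$, and every $\mathcal H_v$ produced by a merge has at most $3\overline q d_v\le3\overline q d$ edges, even counting copies.*

*(b) Suppose that the tree is balanced and the edges are split evenly over $k$ machines, with $m/k\le3\overline q d$. Then DiSRe can be implemented so that, with probability at least $1-\delta$, the conclusions of (a) hold and it uses $O(d\log^3n)$ time, $O(m\log^3n)$ work, and $O(\log n)$ rounds of communication.*

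The original statement has $d_{\rm eff}(\gamma)$ in place of $d$. The two differ only when $d_{\rm eff}(\gamma)<\varepsilon^2/(13\rho)$. In that range $\mathbf L_{\mathcal G}\preceq\varepsilon(\mathbf L_{\mathcal G}+\gamma\mathbf I)$, so the empty graph is already a sparsifier.

Some correction is necessary there. Take $k=2$ and choose $\gamma$ so that $\overline q\,d_{\rm eff}(\gamma)=1/4$. The uncorrected bound then requires an empty output. The original algorithm samples each copy with probability at least $1/\rho$ times its resistance, so the output is empty with probability at most $\exp(-1/(4\rho))$. This is less than $1-\delta$ for small $\delta$. Note also that the leaves are part of the input, so a bound on their size can only be a hypothesis, as it is in (b).

**Discussion.** The proof of Calandriello et al. (2018) builds on Calandriello et al. (2016; 2017). It freezes a matrix martingale at its first failure, following Cohen et al. (2016), and applies the matrix Freedman inequality. It bounds the predictable quadratic variation by a stochastic-dominance induction followed by a matrix Chernoff bound. A second dominance induction bounds the size. From that proof we keep only the elementary estimate on the sampling probabilities, which we prove again as Lem. 1.

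The shortest earlier analysis that we know, and the closest to ours, is that of Kyng et al. (2017, Sec. 3); see also Pachocki (2016). It treats $\gamma=0$ and generates the randomness from one exponential variable per edge. Our labels are the same device after a change of variables, and they are also standard in threshold sampling (Duffield et al., 2007; Ting, 2017). Kyng et al. use these variables to bound the *variance* of the process. They split large moves into small ones, telescope the conditional variances, apply matrix Chernoff to squared truncated weights, and finish with matrix Freedman. We use the labels to represent the *sparsifier itself*, which replaces those four steps by one Chernoff computation and Jensen's inequality. Appendix B recovers their theorem in this way.

The recent analysis of online sampling by Goranci et al. (2026) also uses a stopped martingale and a Freedman-type inequality. It allows adaptively chosen input, which we do not, but each row is sampled only once.

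Comparing a dependent sample with an independent one through convex functions goes back to Hoeffding (1963, Thm. 4), for sampling without replacement. Gross & Nesme (2010) extended that comparison to matrices, and Ercan (2026) compares sparsifiers obtained by vector balancing with Poisson sampling. What we add is the identity (3) for adaptive resparsification, which we have not found in earlier work.

## A Proof of Thm. 1

Fix an internal node $v$. Let $A_v$ be the event that $\mathcal H_u$ is an $(\varepsilon,\gamma)$-sparsifier of $\mathcal G_u$ for every node $u$ strictly below $v$. We bound the probability that $A_v$ holds and $\mathcal H_v$ is inaccurate or too large, and then sum over $v$. For $e\in\mathcal G_v$, define the deterministic level
$$
\pi_e\triangleq\frac{r_{v,e}}{2\rho}\in(0,1).
$$

### A.1 Comparison with an independent sample

**Lemma 1.** *On $A_v$, for every $e\in\mathcal G_v$, all values taken by $p_e$ up to and including the merge at $v$ are at least $\pi_e$. If $e\in\mathcal H_v$, the last of these values is at most $r_{v,e}$.*

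*Proof.* Let $u$ be $v$ or an internal node below it. Adding the inequalities of Def. 1 for the two children of $u$ gives
$$
(1-\varepsilon)\mathbf L_u-2\varepsilon\gamma\mathbf I\preceq\mathbf L_{\overline{\mathcal H}_u}\preceq(1+\varepsilon)\mathbf L_u+2\varepsilon\gamma\mathbf I,
$$
and therefore
$$
(1-\varepsilon)\mathbf M_u\preceq\mathbf L_{\overline{\mathcal H}_u}+(1+\varepsilon)\gamma\mathbf I\preceq(1+3\varepsilon)\mathbf M_u\preceq(1+3\varepsilon)\mathbf M_v.
$$
By (1), every $e\in\overline{\mathcal H}_u$ satisfies $r_{v,e}/\rho\le\widetilde r_{u,e}\le r_{u,e}$, so $\pi_e\le\widehat r_{u,e}\le r_{u,e}$. Both claims follow because $p_e$ is the minimum of $1$ and the estimates computed for $e$ so far. ∎

**The labels.** Give each copy $(e,j)$, $1\le j\le\overline q$, an independent label $U_{e,j}$, uniform on $[0,1]$. In step 2 of a merge, keep a surviving copy exactly when $U_{e,j}\le p_e'$. Perform the merges in a fixed order in which children precede parents. The *history* records the estimates computed so far and which copies were kept at each merge. It does not record the labels. After every merge,
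$$
\text{given the history, the surviving labels are independent, with } U_{e,j}\text{ uniform on }[0,p_e]. \tag{2}
$$
This holds at the start. Suppose it holds before a merge. The numbers $p_e'$ depend only on the history and on fresh randomness, so revealing them does not change the conditional law of the labels. Each surviving copy is then kept independently with probability $p_e'/p_e$. Given these outcomes, the kept labels are independent and uniform on their intervals $[0,p_e']$. This proves (2), and shows that the labels produce exactly the binomial draws of DiSRe.

Let $\mathcal F_v$ be the history just after the merge at $v$. It determines $\mathcal H_v$ and whether $A_v$ holds. With sums over $e\in\mathcal G_v$ and $1\le j\le\overline q$, define
$$
\mathbf S\triangleq\sum_{e,j}\frac{\mathbb I\{U_{e,j}\le\pi_e\}}{\overline q\,\pi_e}\,\mathbf b_e\mathbf b_e^{\mathsf T},\qquad N\triangleq\sum_{e,j}\mathbb I\{U_{e,j}\le r_{v,e}\}.
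$$
Both are sums of independent terms, because their thresholds are deterministic.

**Lemma 2.** *On $A_v$, the graph $\mathcal H_v$ contains at most $N$ copies, and almost surely*
$$
\mathbf L_{\mathcal H_v}=\mathbb E[\mathbf S\mid\mathcal F_v]. \tag{3}
$$

*Proof.* Fix a history in $A_v$ and apply Lem. 1. A surviving copy has $U_{e,j}\le p_e\le r_{v,e}$, so it is counted by $N$.

For (3), we compare the two sides copy by copy. The label of a discarded copy exceeds some value taken by $p_e$, and hence exceeds $\pi_e$. Such a copy contributes zero to both sides. For a surviving copy, (2) and $\pi_e\le p_e$ give $\mathbb P(U_{e,j}\le\pi_e\mid\mathcal F_v)=\pi_e/p_e$. Such a copy contributes $\mathbf b_e\mathbf b_e^{\mathsf T}/(\overline q\,p_e)$ to both sides. ∎

### A.2 Bounding the spectral error

The next lemma is the usual Chernoff argument with one added use of Jensen's inequality.

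**Lemma 3.** *Let $\xi_i\sim\operatorname{Bernoulli}(\pi_i)$ be finitely many independent variables. Let $\mathbf P_i$ be fixed $n\times n$ orthogonal projections with $\sum_i\pi_i\mathbf P_i\preceq c\mathbf I$ for some $c>0$, and set $\mathbf Z\triangleq\frac1c\sum_i(\xi_i-\pi_i)\mathbf P_i$. Then for every $\sigma$-field $\mathcal F$,*
$$
\mathbb P\big(\|\mathbb E[\mathbf Z\mid\mathcal F]\|>\varepsilon\big)\le2n\exp(-c\varepsilon^2/4).
$$

*Proof.* Let $\mathbf Y\triangleq\mathbb E[\mathbf Z\mid\mathcal F]$ and $|\theta|\le1$. Since $\mathbf P_i$ is a projection,
$$
\log\mathbb E\exp\big(\theta(\xi_i-\pi_i)\mathbf P_i\big)=\Big(\log\big(1+\pi_i(\exp(\theta)-1)\big)-\theta\pi_i\Big)\mathbf P_i\preceq\theta^2\pi_i\mathbf P_i,
$$
where we used $\log(1+x)\le x$ and $\exp(\theta)-1-\theta\le\theta^2$. Conditional Jensen and Prop. 1 give
$$
\mathbb E\operatorname{Tr}\exp(\theta c\mathbf Y)\le\mathbb E\operatorname{Tr}\exp(\theta c\mathbf Z)\le n\exp(c\theta^2).
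$$
If $\|\mathbf Y\|>\varepsilon$, then $\operatorname{Tr}\exp(\theta c\mathbf Y)>\exp(c\varepsilon^2/2)$ for one of the two values $\theta=\pm\varepsilon/2$. Markov's inequality for these two values gives the claim. ∎

We apply Lem. 3 to the copies $(e,j)$, with
$$
\xi_{e,j}=\mathbb I\{U_{e,j}\le\pi_e\},\qquad \mathbf P_{e,j}=\frac{\mathbf M_v^{-1/2}\mathbf b_e\mathbf b_e^{\mathsf T}\mathbf M_v^{-1/2}}{r_{v,e}},\qquad c=\frac{\overline q}{2\rho}.
$$
Each $\mathbf P_{e,j}$ is a rank-one orthogonal projection. Since $\overline q\,\pi_e=c\,r_{v,e}$,
$$
\sum_{e,j}\pi_e\mathbf P_{e,j}=c\,\mathbf M_v^{-1/2}\mathbf L_v\mathbf M_v^{-1/2}\preceq c\mathbf I,\qquad \mathbf Z=\mathbf M_v^{-1/2}(\mathbf S-\mathbf L_v)\mathbf M_v^{-1/2}.
$$
Every $\mathbf b_e$ with $e\in\mathcal G_v$ lies in the range of $\mathbf M_v$, also when $\gamma=0$. Hence on $A_v$, (3) gives
$$
\mathbf L_{\mathcal H_v}-\mathbf L_v=\mathbf M_v^{1/2}\,\mathbb E[\mathbf Z\mid\mathcal F_v]\,\mathbf M_v^{1/2}.
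$$
If $A_v$ holds and $\mathcal H_v$ violates Def. 1, we must therefore have $\|\mathbb E[\mathbf Z\mid\mathcal F_v]\|>\varepsilon$. This is an inclusion of events, so we never condition on $A_v$ and the labels remain independent. As $c\varepsilon^2/4\ge3\log(3n/\delta)$, Lem. 3 yields
$$
\mathbb P\big(A_v\text{ and }\mathcal H_v\text{ is not an }(\varepsilon,\gamma)\text{-sparsifier of }\mathcal G_v\big)\le2n\Big(\frac{\delta}{3n}\Big)^3\le\frac{\delta}{9n^2}. \tag{4}
$$

### A.3 Bounding the size

The variable $N$ is a sum of independent Bernoulli variables, with $\mathbb EN\le\overline q d_v$. Hence $\mathbb E\exp(N)\le\prod_{e,j}(1+2r_{v,e})\le\exp(2\overline q d_v)$. The definition of $d_v$ ensures that $\overline q d_v\ge2\log(3n/\delta)$. By Lem. 2 and Markov's inequality,
$$
\mathbb P\big(A_v\text{ and }\mathcal H_v\text{ has more than }3\overline q d_v\text{ copies}\big)\le\mathbb P(N>3\overline q d_v)\le\exp(-\overline q d_v)\le\frac{\delta}{9n^2}. \tag{5}
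$$

If the conclusion of (a) fails, choose a node $v$ at which it fails and below which it does not. Leaves are exact, so $v$ is internal, and $A_v$ holds. There are $k-1<n^2/2$ internal nodes. Summing (4) and (5) over them bounds the failure probability by $\delta/9$. This proves part (a). ∎

### A.4 Time, work, and communication

Calandriello et al. (2018) state these bounds without a derivation. We obtain them from the standard method for estimating resistances.

**Proposition 2** (Spielman & Srivastava, 2011; in this form, Jambulapati et al., 2025, Lem. 13 of the arXiv version and its proof). *For a graph with $s$ edges, there is a randomized trial that uses $O(1)$ Laplacian solves and $O(s)$ other operations and outputs one number per edge, with the following property. With probability at least $1-\eta$, the edgewise medians of $O(\log(s/\eta))$ independent trials all lie between $2/3$ and $4/3$ times the ordinary effective resistances. With the solver of Jambulapati & Sidford (2021), a trial takes $O(s\operatorname{polyloglog}(sW))$ time, where $W$ is the ratio of the largest weight to the smallest.*

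**Step 1 (computing the estimates).** Let $\overline{\mathcal H}_v$ have $s_v$ edges, and remove its isolated vertices. If $\gamma=0$, treat its components separately. If $\gamma>0$, join a new vertex to each remaining vertex by an edge of weight $(1+\varepsilon)\gamma$. The new graph has at most $3s_v$ edges. Deleting the new vertex's row and column from its Laplacian leaves $\mathbf L_{\overline{\mathcal H}_v}+(1+\varepsilon)\gamma\mathbf I$ on the remaining vertices.

In both cases, $\widetilde r_{v,e}$ is a known multiple of an ordinary effective resistance. Apply Prop. 2 with $\eta=\delta/(2k)$, which takes $K=O(\log n)$ trials, and multiply the results by $3/4$. With probability at least $1-\eta$, this gives valid numbers $\widehat r_{v,e}$.

For the analysis, replace any invalid set of estimates by the exact values. Part (a) applies to this modified run, which agrees with the real run except with probability $k\eta=\delta/2$. With probability at least $1-\delta$, the two runs therefore agree and the conclusions of (a) hold. We work on this event. Together with the hypothesis on the leaves, it gives $s_v\le s$ for all $v$, where $s=O(\overline q d)=O(d\log n)$.

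**Step 2 (cost of a merge).** Under our convention, a trial costs $O(s_v\log n)$. For polynomially bounded weights and $\gamma$, this also follows from the last sentence of Prop. 2. Indeed, Lem. 1 and $r_{v,e}\ge2a_e/(\|\mathbf L_{\mathcal G}\|+\gamma)$ show that the weight of $e$ in $\overline{\mathcal H}_v$ lies between $a_e/\overline q$ and $\rho(\|\mathbf L_{\mathcal G}\|+\gamma)$, so $W=n^{O(1)}$.

Suppose that $v$ has $k_v$ leaves below it. The corresponding machines are free once the children of $v$ are finished. One of them forms $\overline{\mathcal H}_v$, shares the $K$ trials among $\min\{K,k_v\}$ of them, and collects the results. This takes $O(1)$ rounds. Relabeling vertices, sending data, taking medians, and drawing the binomials cost $O(s_v\log n)$ in total. The merge therefore uses
$$
O\big(s_v(1+K/k_v)\log n\big)\ \text{time}\qquad\text{and}\qquad O(s_v\log^2n)\ \text{work}.
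$$

**Step 3 (summing over the tree).** In a balanced tree, a node of height $h$ has $k_v=2^{\Omega(h)}$ leaves below it. Thus there are $O(\log n)$ heights. Nodes of equal height have disjoint sets of machines and edges, so their merges run in parallel and their sizes $s_v$ sum to at most $m$. This gives $O(\log n)$ rounds and $O(m\log^3n)$ work. The time is
$$
\sum_{h=1}^{O(\log n)}O\Big(s\big(1+K2^{-\Omega(h)}\big)\log n\Big)=O(s\log^2n)=O(d\log^3n).
$$
This proves part (b). ∎

## B The Resparsification Game

For comparison, we recover Thm. 3.1 of Kyng et al. (2017). Let $\mathbf a_1,\dots,\mathbf a_m\in\mathbb R^n$ be nonzero, and set $\mathbf M=\sum_i\mathbf a_i\mathbf a_i^{\mathsf T}$ and $\tau_i=\mathbf a_i^{\mathsf T}\mathbf M^{-1}\mathbf a_i$. Fix $\alpha>0$. All weights $w_i$ start at $1$. An adversary repeatedly chooses $i$ with $w_i\neq0$ and $p\in(0,1]$ with $w_i\tau_i/p\le1/\alpha$. The weight then becomes $w_i/p$ with probability $p$, and $0$ otherwise. The adversary wins if
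$$
(1-\varepsilon)\mathbf M\preceq\sum_iw_i\mathbf a_i\mathbf a_i^{\mathsf T}\preceq(1+\varepsilon)\mathbf M
$$
ever fails.

**Proposition 3.** *The adversary wins with probability at most $2n\exp(-\alpha\varepsilon^2/4)$.*

*Proof.* Vectors with $\alpha\tau_i\ge1$ never change weight and contribute no error. Give each other vector a uniform label $U_i$, and let it survive a move when $U_i\le p/w_i$. As in (2), this reproduces the game. The rules keep every threshold at least $\pi_i\triangleq\alpha\tau_i$.

End the game at the first win or after $t$ moves, and let $\mathcal F$ be its history. The argument of Lem. 2 gives $w_i=\mathbb E[\mathbb I\{U_i\le\pi_i\}/\pi_i\mid\mathcal F]$. Lem. 3, with $c=\alpha$ and $\mathbf P_i=\mathbf M^{-1/2}\mathbf a_i\mathbf a_i^{\mathsf T}\mathbf M^{-1/2}/\tau_i$, bounds the probability of a win within $t$ moves by $2n\exp(-\alpha\varepsilon^2/4)$. Letting $t\to\infty$ completes the proof. ∎
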